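# Phase Transitions in the Pooled Data Problem: Many Labels and Third-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *pooled data* problem, the labels of $p$ items are to be recovered from non-adaptive tests that count the labels in chosen subsets. Scarlett and Cevher, complementing El Alaoui et al., found the leading term of the required number of tests when the number of labels $d$ and their proportions are fixed. We strengthen this result in two ways. First, we allow arbitrary class sizes, and give one formula that is the exact threshold whenever $d=p^{o(1)}$ or all class sizes diverge. We show that some such condition is necessary. Second, for fixed proportions, we locate the threshold to within $o(p/\log^3p)$ tests instead of $o(p/\log p)$, and prove that the transition has width $O(\sqrt p)$. At this precision, i.i.d. Bernoulli testing is strictly suboptimal, and the optimum is attained by randomly perturbed Hadamard designs.

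## 1 Introduction

Suppose that each member of a large population carries a hidden label, and that a test applied to a subset of the population returns the histogram of the labels in that subset. The *pooled data* problem [1, 2] asks how many tests are needed to find every label. With two labels, it is also known as coin weighing or quantitative group testing.

The achievability bound of El Alaoui et al. [2] and the converse of Scarlett and Cevher [3] together establish a phase transition for this problem. Both bounds concern a fixed number of labels, each held by a constant fraction of the population, and both give only the leading term. In this paper, we determine the threshold when the labels are numerous and arbitrarily unbalanced. In the original regime, we determine its next two terms.

### 1.1 Problem setup

There are $p$ items and $d\ge2$ labels. The class sizes $k_1\ge\dots\ge k_d\ge1$ are known and sum to $p$. The label vector $\beta$ is uniform on the set $\mathcal B$ of vectors in $[d]^p$ with these class sizes. For a labeling $b$ and $G\subseteq[d]$, write
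$$S_G(b)=\{j:b_j\in G\},\qquad K_G=\sum_{t\in G}k_t,\qquad M_G=\frac{K_G!}{\prod_{t\in G}k_t!}.$$
We abbreviate $S_t=S_{\{t\}}$, $K_g=K_{[g]}$ and $M_g=M_{[g]}$. Multinomial coefficients increase with each class size, so $M_G\le M_{|G|}$.

A design is a matrix $\mathbf X\in\{0,1\}^{n\times p}$, possibly random but independent of $\beta$. Under the labeling $b$, test $i$ returns
$$Y^{(i)}_t(b)=\sum_{j\in S_t(b)}X_{ij},\qquad t\in[d].$$
A decoder forms an estimate $\hat\beta$ from $\mathbf X$ and $\mathbf Y=\mathbf Y(\beta)$, and its error probability is $P_{\rm e}=\mathbb P[\hat\beta\ne\beta]$. Let $n_\delta$ be the least $n$ for which some design and decoder achieve $P_{\rm e}\le\delta$. By averaging, $n_\delta$ is unchanged if both are required to be deterministic.

### 1.2 Contributions and comparisons to existing bounds

Suppose first that $d$ is fixed and $k_t=\pi_tp+O(1)$, with fixed $\pi_t>0$. For $|G|\ge2$, define
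$$\alpha_G=\sum_{t\in G}\pi_t,\qquad F_G=\frac{2}{|G|-1}\sum_{t\in G}\pi_t\log\frac{\alpha_G}{\pi_t},\qquad F=\max_G F_G. \tag{1}$$
The known bounds are as follows, for any fixed $\eta>0$:

- (Achievability [2]) Bernoulli testing achieves $P_{\rm e}\to0$ with $(1+\eta)Fp/\log p$ tests.
- (Converse [3]) Every design with at most $(1-\eta)Fp/\log p$ tests has $P_{\rm e}\to1$.

For two labels, the leading term is also known when $k_2$ is constant [4, 5] or a fixed power of $p$ [6, 7]. Wang et al. [1] gave $O(p/\log p)$ upper bounds whose constants do not depend on $d$. Much of the later work concerns efficient decoding (e.g., [8, 9]), which we do not consider. We are not aware of an earlier sharp threshold for growing $d$, or of matching bounds beyond the leading term.

| | From [2, 3] | This paper |
|---|---|---|
| Range of the sharp threshold | fixed $d$ and proportions | $d=p^{o(1)}$, or $k_d\to\infty$ |
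| Uncertainty in its location | $o(p/\log p)$ | $o(p/\log^3p)$ |
| Width of the transition | $o(p/\log p)$ | $O(\sqrt p)$ |
| Excess of Bernoulli testing | $o(p/\log p)$ | $\Theta(p/\log^3p)$ |

*Table 1: Summary of the results. The last three rows concern fixed proportions.*

Our contributions are the following:

1. We prove a strong converse for all class sizes, and a matching achievability bound whenever that converse is $\omega(\log d)$. In the remaining regime the bounds match up to a constant factor. We show that the formula can fail there, and that this regime contains the open problem of the rate of binary Sidon codes.
2. For fixed proportions, we give a three-term expansion of $n_\delta$ with explicit constants, and we bound the width of the transition.
3. We show that no i.i.d. Bernoulli design attains this expansion, and we find the order of the loss.

Several of our tools come from earlier work. The genie argument is that of [3], and the role of spanning trees in collision probabilities was identified in [2]. We also use wringing [10, 11], blowing up [12], and Lindeberg's replacement method. Hadamard-type constructions are classical in coin weighing [13], and the benefit of orthogonal rows is familiar from CDMA [14].

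**Notation.** Logarithms are natural, and $\pi$ without a subscript is the circle constant. We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ may change from line to line.

Let $h(k)$ be the entropy of ${\rm Binomial}(k,\frac12)$, so that $h(k)=\frac12\log k+O(1)$. For i.i.d. fair bits $\xi_j$, we have $h(k)-h(k-1)=I(\xi_1;\xi_1+\dots+\xi_k)$. By data processing, $h$ is therefore increasing and concave, and $h(k)/k$ is non-increasing.

## 2 Main results

### 2.1 Phase transition for arbitrary class sizes

Define
$$n^*=\max_{2\le g\le d}\ \frac{\log M_g}{h(k_2)+\dots+h(k_g)}. \tag{2}$$

**Theorem 1.** (Arbitrary class sizes) *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following hold as $p\to\infty$, uniformly over $d$ and $k_1,\dots,k_d$.*

*(i) If $n\le(1-\eta)n^*$, then $P_{\rm e}\to1$ for every design and decoder.*

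*(ii) If $n\ge\max\{(1+\eta)n^*,\,C_\eta\log d\}$, then i.i.d. ${\rm Bernoulli}(\frac12)$ testing achieves $P_{\rm e}\to0$.*

*Moreover, $n^*\ge(1-o(1))\log_2p$. If $d=p^{o(1)}$ or $k_d\to\infty$, then $\log d=o(n^*)$, so there is an exact phase transition at $n^*$.*

For fixed proportions, $n^*\sim Fp/\log p$, which recovers [2, 3].

**Example 1: Equal classes.** Suppose that all classes have size $p/d$, where $2\le d=o(p)$. Stirling's formula and the monotonicity of $g\log g/(g-1)$ give the threshold
$$n^*\sim\frac{2p\log d}{(d-1)\log(p/d)}.$$
For $d=p^\theta$ with $\theta\in(0,1)$, this is $\frac{2\theta}{1-\theta}p^{1-\theta}$. It exceeds the extrapolation of the fixed-$d$ formula by the factor $1/(1-\theta)$.

The term $C_\eta\log d$ cannot be removed by choosing a better design. A binary *Sidon code* (or $B_2$ code) is a set of binary words whose pairwise sums over the integers are all distinct. Let $s(N)$ be the least length of such a code with $N$ words. The asymptotic value of $s(N)/\log_2N$ is unknown, but the rate bound $0.5753$ of [15] gives $s(N)\ge1.73\log_2N$ for large $N$.

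**Proposition 1.** (Many classes of size two) *Let $m=\lfloor p/\log p\rfloor$, and take one class of size $p-2m$ and $m$ classes of size two. Then $n^*\sim\frac43\log_2p$, whereas for large $p$,*
$$s(\lfloor m/2\rfloor)\le n_{1/5}\le s(p).$$

### 2.2 Third-order asymptotics for fixed proportions

With the notation of (1), define
$$a_G=\log\frac{\pi e}{2}+\frac1{|G|-1}\log\frac{\prod_{t\in G}\pi_t}{\alpha_G},$$
$$\hat n_G=\frac{F_G\,p}{\log p+a_G-\dfrac{(1-\alpha_G)F_G}{2\alpha_G\log p}},\qquad \hat n=\max_{|G|\ge2}\hat n_G. \tag{3}$$
Let $n^{\rm B}_\delta$ be the analogue of $n_\delta$ for designs with i.i.d. ${\rm Bernoulli}(q)$ entries, optimized over $q$.

**Theorem 2.** (Fixed proportions) *Fix $d$, positive proportions $\pi_1,\dots,\pi_d$, and $\delta\in(0,1)$. As $p\to\infty$:*

*(i) $n_\delta=\hat n+o(p/\log^3p)$;*

*(ii) $|n_\delta-n_{1-\delta}|=O(\sqrt p)$;*

*(iii) $\big(\frac{F^2}2-o(1)\big)\frac{p}{\log^3p}\le n^{\rm B}_\delta-n_\delta\le O\big(\frac p{\log^3p}\big)$.*

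The constant $a_G$ comes from the entropy of a single test when the labels outside $G$ are known. The last term in the denominator of (3) comes from correlations between tests. Rows that are orthogonal on $[p]$ cannot remain exactly orthogonal on the random set $S_G(\beta)$, unless $\alpha_G=1$.

**Example 2: Balanced coin weighing.** For $d=2$ and $\pi_1=\pi_2=\frac12$, we obtain
$$n_\delta=\frac{2p}{\log_2(\pi e\,p/8)}+o\Big(\frac p{\log^3p}\Big).$$
The constant $\pi e/8$ also appears in the known entropy converse for the related *zero-error* problem of identifying every binary string. For that problem, Cohen [16] recently improved it to $\pi/8$. Theorem 2 shows that the entropy constant is exact under the small-error criterion.

## 3 Proofs

We prove Theorem 1 and outline the proof of Theorem 2. The supplementary material contains the proofs of the lemmas and of Proposition 1, and the full proof of Theorem 2.

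### 3.1 Proof of Theorem 1

**Step 1: Comparison with a single class.** Put $\Lambda(k,K)=k\log(K/k)/h(k)$.

**Lemma 1.** *For every $\epsilon>0$ there is $L$ such that $n^*\ge(1-\epsilon)\Lambda(k,K_t)$ whenever $2\le t\le d$, $1\le k\le k_t$ and $K_t\ge Lk$.*

Taking $t=d$ and $k=1$ gives $n^*\ge(1-o(1))\log_2p$. If $k_d\to\infty$, we may take any fixed $k$. Since $k/h(k)$ is unbounded, this gives $n^*/\log p\to\infty$. The last assertions of the theorem follow.

**Step 2: The converse.** We condition on successful decoding. The next lemma shows that this cannot substantially increase the entropy available from the tests.

**Lemma 2.** *Fix $\epsilon,\delta\in(0,1)$, and let $n$ and $p$ be sufficiently large in terms of them. Let $\mathbf X$ be deterministic, let $1\le k\le p$, and let $S$ be a random $k$-subset of $[p]$ taking each value with probability at most $\delta^{-1}\binom pk^{-1}$. Then $H(\mathbf X\mathbf 1_S)\le(1+\epsilon)nh(k)$.*

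By adding tests, we may assume $n=\lfloor(1-\eta)n^*\rfloor$, which tends to infinity. Suppose that along a subsequence, a deterministic scheme succeeds on a set $\mathcal E\subseteq\mathcal B$ of probability at least $\delta>0$. Let $b$ be uniform on $\mathcal E$, and let $g$ attain the maximum in (2).

Reveal the classes $S_t(b)$ with $t>g$, which have $M_d/M_g$ possible joint values. These classes and the counts for labels $2,\dots,g$ determine all the outcomes, and hence determine $b$. Applying Lemma 2 to each $S_t(b)$ with $\epsilon=\eta$ gives
$$\log(\delta M_d)\le H(b)\le\log\frac{M_d}{M_g}+(1+\eta)n\sum_{t=2}^gh(k_t)\le\log M_d-\eta^2\log M_g.$$
This is impossible, since $\log M_g\ge n^*\log2\to\infty$. Part (i) follows.

**Step 3: Removing the small classes.** We now use ${\rm Bernoulli}(\frac12)$ tests. The following is a uniform version, with an error exponent, of known achievability bounds for two labels [4–7].

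**Lemma 3.** *For every $\epsilon\in(0,1)$ there are $L,c,C>0$ with the following property. Suppose that $K\ge Lk$ and $n\ge(1+\epsilon)\Lambda(k,K)$. Then a given $k$-subset of a $K$-set has the same $n$ counts as some other $k$-subset with probability at most $Ce^{-cn}$.*

Choose $\epsilon$ with $(1+\eta)(1-\epsilon)\ge1+\epsilon$, and choose $L\ge2$ large enough for Lemmas 1 and 3. Let $g\ge1$ be the largest index with $K_g<Lk_g$. Then $g<L$.

Suppose that $b\ne\beta$ has the same outcomes as $\beta$, and let $t$ be the largest label with $S_t(b)\ne S_t(\beta)$. Both of these sets lie in $S_{[t]}(\beta)$, which has size $K_t$. By Lemmas 1 and 3, the probability that some such $b$ has $t>g$ is at most $Cde^{-cn}$. This tends to zero if $C_\eta=2/c$.

It remains to exclude labelings that differ from $\beta$ only within the first $g$ classes. There are none if $g=1$.

**Step 4: The remaining classes.** For $|G|\ge2$, call $b\in\mathcal B$ a *$G$-rival* of $\beta$ if it agrees with $\beta$ outside $S_G(\beta)$ and the following graph on $G$ is connected: labels $s\ne t$ are adjacent when at least $p/\log^7p$ items have $\{\beta_j,b_j\}=\{s,t\}$.

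**Lemma 4.** *Let $d$ be bounded and $p\to\infty$.*

*(a) Perform $\lceil p/\log^5p\rceil$ ${\rm Bernoulli}(\frac12)$ tests, called screening tests. With probability $1-o(1)$, the following holds for every $b\ne\beta$ in $\mathcal B$ with the same screening outcomes. There is $G$ with $S_G(b)=S_G(\beta)$ such that the labeling equal to $b$ on this set, and to $\beta$ elsewhere, is a $G$-rival.*

*(b) Consider a test with independent entries whose means are bounded away from $0$ and $1$. It has the same outcome on $\beta$ and on a given $G$-rival with probability at most $p^{-(|G|-1)(1/2-o(1))}$.*

The rival in (a) has the same outcome as $\beta$ on every test on which $b$ does.

By passing to subsequences, we may assume that $K_g$ is bounded or tends to infinity. In the first case, the remaining error probability is at most $K_g!\,2^{-n}\to0$.

In the second case, apply Lemma 4 to the $K_g$ items of the first $g$ classes. Since $k_2>K_g/L$ and $M_2\ge2^{k_2}$, we have $n^*=\Omega(K_g/\log K_g)$. Screening therefore uses only $o(n^*)$ of the tests. For $G\subseteq[g]$, there are at most $M_G$ rivals, and (2) gives
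$$\log M_G\le n^*(|G|-1)h(K_g)=\big(\tfrac12+o(1)\big)n^*(|G|-1)\log K_g.$$
By Lemma 4(b), the expected number of $G$-rivals that survive the other tests is at most
$$\exp\big(-(\tfrac\eta2-o(1))\,n^*(|G|-1)\log K_g\big)\to0.$$
There are at most $2^L$ sets $G$, so part (ii) follows. ∎

### 3.2 Overview of proof of Theorem 2

Concentration of measure turns any decoder with non-negligible success probability into a reliable list decoder with list size $\exp(p^{1/2+o(1)})$. This bounds the width of the transition, and it allows an entropy bound to yield a strong converse. We bound the joint entropy of all the tests by a log-determinant, and average over $S_G(\beta)$ using the Cauchy–Binet formula.

For achievability, we repeat each column of a Hadamard matrix about $p/n$ times, negate half of the copies, and flip each entry independently with a small probability. Orthogonality removes the avoidable correlations between tests. The negations cancel third moments, which would otherwise affect our estimates at the third order. The flips supply a local limit theorem, which lets us compare a threshold decoder with a Gaussian model that factorizes over the Hadamard columns.

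## 4 Conclusion

We have found the threshold of the noiseless pooled data problem whenever $d=p^{o(1)}$ or all class sizes diverge, and its first three terms for fixed proportions. When $n^*=O(\log d)$, our bounds give only the order $\log p$. By Proposition 1, a sharp formula covering this regime would determine the rate of binary Sidon codes. It also remains open to find the exact constant in Theorem 2(iii), and to attain (3) with an efficient decoder.

---

# Supplementary Material

## A Proofs of the lemmas for Theorem 1

### A.1 Proof of Lemma 1

Write $K=K_t$. The bounds $K!/k_1!\ge(K/e)^{K-k_1}$ and $m!\le e\,m^{m+1/2}e^{-m}$ give
$$\log M_t\ge\sum_{s=2}^t\Big(k_s\log\frac K{k_s}-1-\tfrac12\log k_s\Big)\ge\sum_{s=2}^th(k_s)\big(\Lambda(k_s,K)-C\big),$$
where $C$ is absolute. Each $k_s$ in the sum lies in $[k,K/2]$, so
$$n^*\ge\min_{k\le m\le K/2}\Lambda(m,K)-C.$$
For such $m$, put $x=m/k$. Then
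$$\frac{\Lambda(k,K)}{\Lambda(m,K)}=\frac{h(m)}{xh(k)}\Big(1+\frac{\log x}{\log(K/m)}\Big).$$
The right side is $O((1+\log x)^2/x)$, so it is at most $1$ when $x$ exceeds an absolute constant $x_0$. For $x\le x_0$, its first factor is at most $1$, and its second is at most $1+\log x_0/\log(L/x_0)$, which tends to $1$ as $L\to\infty$. Finally, $\Lambda(k,K)\ge\log_2L$, which absorbs the additive constant $C$ for large $L$. ∎

### A.2 Proof of Lemma 2

Write $Y_i=(\mathbf X\mathbf 1_S)_i$. If $S$ were uniform, $Y_i$ would be hypergeometric, with variance at most $k/4$. Under the given law, its variance is therefore at most $k/(4\delta)$. The Gaussian maximum-entropy bound gives
$$H(Y_i)\le\tfrac12\log\Big(2\pi e\Big(\frac k{4\delta}+\frac1{12}\Big)\Big).$$
This proves the lemma for all $k\ge k_0(\epsilon,\delta)$.

For $k<k_0$ we use wringing. List $S$ in uniformly random order as $(j_1,\dots,j_k)$, and call the law of this tuple $P$. Let $Q$ be the law of $k$ independent uniform indices. For large $p$ we have $P\le(2/\delta)Q$.

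Put $V_i=(X_{ij_1},\dots,X_{ij_k})$ and $V_T=(V_i)_{i\in T}$. For every $T\subseteq[n]$, the divergence $D_{\rm KL}(P_{V_T}\|Q_{V_T})$ is at most $\log(2/\delta)$. Fix $\zeta>0$. Starting from $T=\emptyset$, add an index whenever doing so increases this divergence by more than $\zeta$. The process stops with $|T|\le\zeta^{-1}\log(2/\delta)$. By the chain rule, we then have
$$D_{\rm KL}(P_{V_i|V_T}\|Q_{V_i|V_T}\mid P_{V_T})\le\zeta\qquad\text{for all }i.$$

Under $Q$, the $k$ indices remain independent given $V_T$. A sum of $k$ independent bits has entropy at most $h(k)$ [17]. By Pinsker's inequality and the uniform continuity of entropy on $\{0,\dots,k_0\}$, a sufficiently small $\zeta$ ensures that $H_P(Y_i|V_T)\le(1+\epsilon/2)h(k)$. Hence, for large $n$,
$$H_P(Y_1,\dots,Y_n)\le k|T|\log2+(1+\epsilon/2)nh(k)\le(1+\epsilon)nh(k).\qquad∎$$

### A.3 Proof of Lemma 3

**Large $k$.** The number of sets obtained by exchanging $j$ items is at most $N_j=(ek/j)^j(eK/j)^j$. Each has the same counts as the given set with probability $\big(\binom{2j}j4^{-j}\big)^n\le(3j)^{-n/2}$.

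Put $x=j/k$. Then $\log(3k)/\log(3j)\le\log(e/x)$, so
$$\frac{\log 3k}{\log 3j}\log N_j\le k\Big(x\log\frac ex\,\log\frac Kk+2x\log^2\frac ex\Big)\le k\Big(\log\frac Kk+3\Big).$$
For $k\ge k_0(\epsilon)$ and $L$ large, this gives $\log N_j\le\frac12(1+\epsilon/2)\Lambda(k,K)\log3j$. The union bound is therefore at most $\sum_{j\ge1}(3j)^{-c'n}$, where $c'=\epsilon/(4+4\epsilon)$. This is at most $2\cdot3^{-c'n}$ if $c'n\ge2$. Smaller $n$ are covered by increasing $C$.

**Bounded $k$.** Let $k<k_0$, and fix a set of $j\ge1$ items to be removed. Its counts are i.i.d. ${\rm Binomial}(j,\frac12)$. By Hoeffding's inequality, except with probability $e^{-cn}$, the realized count vector has probability at most $e^{-nh(j)/(1+\epsilon/4)}$.

There are at most $K^j$ replacement sets. The count vector of each has the same law as that of the removed set, and is independent of it. For $L$ large,
$$nh(j)\ge\frac jk\,nh(k)\ge(1+\epsilon)j\log\frac Kk\ge(1+\epsilon/2)j\log K.$$
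The union bound over replacements is thus at most $e^{-cn}$. Summing over the fewer than $2^{k_0}$ removed sets completes the proof. ∎

### A.4 Proof of Lemma 4

Put $w=p/\log^7p$.

(a) A fair test gives two distinct sets the same count with probability at most $\frac12$. Consider the event that some $S_G(\beta)$ has the same screening counts as a different set whose symmetric difference with it has size at most $d^2w$. Its probability is at most
$$2^d(p+1)^{d^2w}\,2^{-p/\log^5p}=o(1).$$
Suppose that this event does not occur, and let $b\ne\beta$ have the same screening outcomes. Form the graph in the definition of a rival on all of $[d]$. Each component $G$ has $|S_G(b)\triangle S_G(\beta)|\le d^2w$, so $S_G(b)=S_G(\beta)$. Since $b\ne\beta$, some component has at least two labels, and this component has the required property.

(b) Choose a spanning tree of the graph on $G$. Condition on the test entries of all items for which $\{\beta_j,b_j\}$ is not a tree edge. To each tree edge $\{s,t\}$, associate the net flow
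$$\sum_{j:\,\beta_j=s,\,b_j=t}X_j-\sum_{j:\,\beta_j=t,\,b_j=s}X_j.$$
Equality of the outcomes prescribes every one of these flows, as is seen by removing leaves one at a time. The $|G|-1$ flows are independent. Each is a signed sum of at least $w$ independent bits with variances bounded below, so its atoms have probability $O(w^{-1/2})$. ∎

## B Proof of Proposition 1

Uniformly in $g$, we have $\log M_g=(g-1)(2\log p+O(1))$. Since $h(2)=\frac32\log2$, this gives $n^*\sim\frac43\log_2p$. If the columns of $\mathbf X$ form a Sidon code, each class of size two is determined by its counts. This proves the upper bound.

For the lower bound, fix a deterministic design with $P_{\rm e}\le\frac15$. Call a pair of items *bad* if a different pair has the same column sum, and choose one such partner for each bad pair. Let $q$ be the fraction of pairs that are bad. Let $N$ count the labels $t\ge2$ for which $S_t(\beta)$ is bad and its partner lies in $S_1(\beta)\cup S_t(\beta)$. Since $k_1=(1-o(1))p$,
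$$\mathbb EN=(1-o(1))mq,\qquad\mathbb EN^2\le mq+(1+o(1))m^2q^2.$$

If $mq\ge1$, the second moment inequality gives $\mathbb P[N>0]\ge\frac12-o(1)$. When $N>0$, another equally likely labeling has the same outcomes as $\beta$. Hence $P_{\rm e}\ge\frac14-o(1)$, a contradiction.

Thus $q<1/m$, and the graph of bad pairs has average degree below $p/m$. By Turán's theorem, it has an independent set of size at least $m/2$. Distinct pairs in this set have distinct column sums, and in particular its columns are distinct. Since $2x=y+z$ forces $x=y=z$ for binary words, these columns form a Sidon code. ∎

## C Proof of Theorem 2: Width and converse bounds

From here on, $d$ and the proportions are fixed. We identify $\pi_t$ with $k_t/p$, which changes (3) by $O(1)$. For a given $G$, write
$$D=|G|-1,\qquad\alpha=\alpha_G,\qquad K=K_G=\alpha p,\qquad\bar\pi_t=k_t/K\quad(t\in G),$$
and define
$$\Delta=(4/K)^{D/2}\prod_{t\in G}\bar\pi_t^{-1/2},\qquad I_G(n)=\frac{nD}2\Big(\log p+a_G-\frac{(1-\alpha)n}{2\alpha p}\Big).$$
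Direct substitution gives
$$\tfrac D2(\log p+a_G)=\tfrac D2\log(2\pi e)-\log\Delta. \tag{4}$$
For large $p$, the function $I_G$ is increasing on $[0,p]$. Stirling's formula gives $\log M_G=\frac D2F_Gp+O(\log p)$. Hence, for bounded $\kappa$,
$$I_G\Big(\hat n_G+\frac{\kappa p}{\log^3p}\Big)-\log M_G=\Big(\frac{D\kappa}2+o(1)\Big)\frac p{\log^2p}. \tag{5}$$

We use the martingale concentration inequality for permutations [18] in the following form. Suppose that labels are permuted uniformly and independently within disjoint subsets of $[p]$, and that a transposition within a subset changes $\Psi$ by at most $c_0$. Then
$$\mathbb P[\Psi-\mathbb E\Psi\ge x]\le e^{-x^2/(2pc_0^2)}. \tag{6}$$

### C.1 List decoding and the proof of part (ii)

**Lemma 5.** *Suppose that a deterministic scheme succeeds with probability at least $\epsilon$, and put $r=\sqrt{32p\log(1/\epsilon)}$. Then $\mathbf Y$ determines a list of at most $(pd^2+1)^r$ labelings that contains $\beta$ with probability at least $1-\epsilon$.*

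*Proof.* Let $\mathcal E$ be the set of correctly decoded labelings, and let $\Psi$ be the Hamming distance from $\beta$ to $\mathcal E$. Applying (6) to $-\Psi$ with $c_0=2$ gives $\mathbb E\Psi\le r/2$. Applying it to $\Psi$ then gives $\mathbb P[\Psi>r]\le\epsilon$.

List all $b\in\mathcal B$ that have outcome $\mathbf Y$ and lie within distance $r$ of some $b'\in\mathcal E$. For each, record the triples $(j,b_j,b'_j)$ with $b_j\ne b'_j$. This record and $\mathbf Y$ determine $\mathbf Y(b')$, hence $b'$, and hence $b$. There are at most $(pd^2+1)^r$ records. ∎

Assume $\delta<\frac12$, and take a scheme with $n_{1-\delta}$ tests and success probability at least $\delta$. Lemma 5 with $\epsilon=\delta/2$ gives a list of size $e^{O(\sqrt p\log p)}$. Add $\lceil C\sqrt p\rceil$ ${\rm Bernoulli}(\frac12)$ tests.

At most $(pd+1)^{p^{1/4}}$ wrong labelings lie within distance $p^{1/4}$ of $\beta$, and each survives a new test with probability at most $\frac12$. Any more distant $b$ has $|S_t(b)\triangle S_t(\beta)|\ge p^{1/4}/d$ for some $t$, so it survives a new test with probability $O(p^{-1/8})$. For large $C$, all wrong list entries are therefore eliminated with probability $1-o(1)$. This proves $n_\delta\le n_{1-\delta}+O(\sqrt p)$. ∎

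### C.2 The lower bounds on $n_\delta$ and $n_\delta^{\rm B}$

Let $G$ attain the maximum in (3), so that $F_G=F$ for large $p$. Let $n=\hat n+\kappa p/\log^3p+O(1)$ with $\kappa$ fixed. A converse for this $n$ also applies to all smaller $n$.

**Step 1: A determinant bound.** Suppose that a deterministic $\mathbf X$ permits success probability at least $1/p$. Lemma 5 gives $H(\beta|\mathbf Y)=O(\sqrt p\log^{3/2}p)$. Let a genie reveal $S=S_G(\beta)$ and all the labels outside $S$. Then
$$\log M_G\le H(\mathbf Y|\text{genie})+o(p^{0.6}).$$

Given the genie, $\mathbf Y$ is determined by the counts for $D$ of the labels in $G$. These $nD$ counts have covariance
$$\tfrac K{K-1}\,(\mathbf X_S\Pi\mathbf X_S^{\mathsf T})\otimes\Sigma.$$
Here $\mathbf X_S$ consists of the columns in $S$, and $\Pi$ projects orthogonally to the all-ones vector. The matrix $\Sigma$ is the covariance of $D$ label indicators under $\bar\pi$, so $\det\Sigma=\prod_{t\in G}\bar\pi_t$.

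For any $q\in[0,1]$, put $W_{ij}=2(X_{ij}-q)$ and $\Gamma=W_SW_S^{\mathsf T}/K$. Since $2\mathbf X_S\Pi=W_S\Pi$, we have $\mathbf X_S\Pi\mathbf X_S^{\mathsf T}\preceq K\Gamma/4$. An integer vector with covariance $V$ has entropy at most $\frac12\log\det(2\pi e(V+I/12))$, as follows by adding uniform noise on a unit cube. Using (4) and Jensen's inequality, we obtain
$$\log M_G\le\frac{nD}2(\log p+a_G)+\frac D2\log\mathbb E_S\det\Big(\Gamma+\frac CpI\Big)+p^{0.6}. \tag{7}$$

**Step 2: Arbitrary designs.** Take $q=\frac12$, so that $W$ is a sign matrix. The set $S$ is a uniform $K$-subset of $[p]$. By the Cauchy–Binet formula and Hadamard's inequality, each principal minor of $\Gamma$ of order $m$ has mean at most
$$\frac{p^m}{K^m}\prod_{i=0}^{m-1}\frac{K-i}{p-i}=\prod_{i=0}^{m-1}\frac{1-i/K}{1-i/p}\le e^{-\theta\binom m2},\qquad\theta=\frac1K-\frac1p.$$
Expand the determinant in principal minors, and use $\binom m2\ge\binom n2-n(n-m)$. This gives
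$$\mathbb E\det\Big(\Gamma+\frac CpI\Big)\le e^{-\theta\binom n2}\Big(1+\frac{Ce^{\theta n}}p\Big)^n=e^{-\theta n^2/2+O(1)}. \tag{8}$$
Thus (7) implies $\log M_G\le I_G(n)+O(p^{0.6})$. By (5), this is false for $\kappa<0$ and large $p$. Every design then has success probability below $1/p$, which proves the lower bound in (i).

**Step 3: Bernoulli designs.** Now let $q$ be the parameter of the design. The entries of $W$ are independent, with mean zero and variance at most one. By Cauchy–Binet, a principal minor of $\Gamma$ of order $m$ has mean, over both $\mathbf X$ and $S$, at most $K^{-m}\binom Kmm!\le e^{-\binom m2/K}$. Hence (8) holds with $\theta=1/K$.

By Markov's inequality, outside a set of matrices of probability $1/p$, the mean over $S$ alone exceeds this bound by a factor of at most $p$. For these matrices, (7) implies
$$\log M_G\le I_G(n)-\frac{Dn^2}{4p}+O(p^{0.6}).$$
By (5), this is false for $\kappa<F^2/2$ and large $p$. The success probability is then at most $2/p$, so
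$$n^{\rm B}_\delta\ge\hat n+\big(F^2/2-o(1)\big)p/\log^3p.\qquad∎$$

## D Proof of Theorem 2: Achievability

### D.1 The design and a Gaussian model

Fix $\kappa>0$ and $\tau\in(0,1]$, and put $\lambda=\sqrt{1-\tau^2}$. Choose an $n\times n$ Hadamard matrix $A$ with
$$n=\hat n+(\kappa+o(1))p/\log^3p.$$
Such a matrix exists. Paley's construction gives order $q+1$ for every prime $q\equiv3\pmod4$. The prime number theorem in progressions, with its classical error term, provides such a prime in $[N,N+N/\log^5N]$ for all large $N$.

Put $B=p/n=\Theta(\log p)$. Split $[p]$ as evenly as possible into *blocks* $J_1,\dots,J_n$. Split each block as evenly as possible into two *cells*, setting $s_j=1$ on one and $s_j=-1$ on the other. Let $X_{ij}=(1+W_{ij})/2$, where the $W_{ij}$ are independent signs with
$$\mathbb EW_{ij}=\lambda s_jA_{il}\qquad(j\in J_l).$$
We also append the screening tests of Lemma 4, whose number is $o(p/\log^3p)$. For $\tau=1$, the whole design is i.i.d. ${\rm Bernoulli}(\frac12)$.

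For each $G$ with $|G|\ge2$, choose $v:[d]\to\mathbb R^D$, vanishing outside $G$, such that
$$\sum_{t\in G}\bar\pi_tv(t)=0,\qquad\sum_{t\in G}\bar\pi_tv(t)v(t)^{\mathsf T}=I.$$
Define
$$Z_i(b)=K^{-1/2}\sum_jW_{ij}v(b_j),\qquad Z(b)=(Z_i(b))_{i\le n},\qquad\mu(b)=\mathbb E_WZ(b).$$
For $b\in\mathcal B$ we have $\sum_jv(b_j)=0$, so $Z_i(b)=2K^{-1/2}\sum_{t\in G}Y_t^{(i)}(b)v(t)$. The orthogonal map $A^{\mathsf T}/\sqrt n$, acting on the index $i$, sends $\mu(b)$ to the vector with components
$$u_l(b)=\lambda\sqrt{n/K}\sum_{j\in J_l}s_jv(b_j).$$

In the *Gaussian model*, the labels $\tilde\beta_j$ are i.i.d. with probabilities $\pi_t$, and the observation is $\mu(\tilde\beta)+\tau N$, with $N$ standard Gaussian. Let $f_S$ be its density given $S_G(\tilde\beta)=S$. In the rotated coordinates, $f_S=\prod_lf_l$, where $f_l$ is the conditional density of $z_l=u_l(\tilde\beta)+\tau N_l$. Put
$$\iota_l=\mathbb E\big[\,|\mathbb E[N_l\mid z_l,S]|^2\ \big|\ S\big]\in[0,D].$$
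Both $f_l$ and $\iota_l$ depend only on $S\cap J_l$.

The law of $\beta$ is that of $\tilde\beta$ conditioned on $\tilde\beta\in\mathcal B$. This event has probability at least $(p+1)^{-d}$, also conditionally on any $S$ of size $K$. Passing from fixed class sizes to i.i.d. labels therefore costs only a polynomial factor.

The next two lemmas are proved in Appendix E. The first is in the spirit of the entropic central limit theorem [19], and the second is a standard type of local limit theorem.

**Lemma 6.** *In the Gaussian model, $\mathbb E\iota_l\to D\tau^2$ uniformly in $l$, and*
$$\sum_l\mathbb E[-\log f_l(z_l)]\ge\frac{nD}2\Big(\log(2\pi e)-\frac{1-\alpha}{2\alpha B}\Big)-o(n/B).$$

**Lemma 7.** *Fix $c>0$ and a finite set $\mathcal V$ generating $\mathbb Z^m$. Let $\Xi=\sum_{j=1}^K\xi_jy_j$, where the $\xi_j$ are independent bits with means in $[c,1-c]$, and $y_j\in\mathcal V$. Suppose that every element of $\mathcal V$ occurs at least $cK$ times. Uniformly over $y\in\mathbb Z^m$ with $|y-\mathbb E\Xi|=O(\sqrt K\log K)$, the probability $\mathbb P[\Xi=y]$ equals $1+O(K^{-1/2}\log^3K)$ times the density at $y$ of the Gaussian with the same mean and covariance.*

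### D.2 Analysis of the decoder

**Step 1: The decoder.** Put $L=2^{d+2}d/\delta$ and
$$\gamma=\frac{nD}2\Big(\log(2\pi e)-\frac{1-\alpha}{2\alpha B}\Big)-\frac{\tau^2n}B.$$
By (4),
$$\gamma-n\log\Delta=I_G(n)-\tau^2n^2/p. \tag{9}$$
For a cell $\mathcal C$, write $V_{\mathcal C}(b)=\sum_{j\in\mathcal C}v(b_j)$. Call $b\in\mathcal B$ *$G$-typical* if the following hold with $S=S_G(b)$:

- **(T1)** $\sum_{\mathcal C}|V_{\mathcal C}(b)|^2/|\mathcal C\cap S|\le Ln$ and $\sum_l\iota_l\le2D\tau^2n$. Cells disjoint from $S$ are omitted.
- **(T2)** $|Y^{(i)}_t(b)-\mathbb E_WY_t^{(i)}(b)|\le\sqrt p\log p$ for all $i\le n$ and $t\in G$.
- **(T3)** $f_S(Z(b))\le e^{-\gamma}$.

These conditions depend on $b$ only through $S$ and the labels on $S$. The decoder searches for a unique labeling that matches all the outcomes and is $G$-typical for every $G$.

Suppose that $\beta$ is typical for every $G$, and that the event in Lemma 4(a) holds. Then an error requires, for some $G$, a $G$-typical $G$-rival with the same outcomes as $\beta$.

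**Step 2: Passing to the Gaussian model.** Let $b,b'\in\mathcal B$ have $S_G(b)=S_G(b')=S$, and define their overlap
$$R=\frac1K\sum_{j\in S}v(b_j)v(b'_j)^{\mathsf T}.$$
The constant function and the coordinates of $v$ form an orthonormal basis of $L^2(\bar\pi)$. Hence, for $s,t\in G$, exactly $K\bar\pi_s\bar\pi_t(1+v(s)^{\mathsf T}Rv(t))$ items have $(b_j,b'_j)=(s,t)$. Fix $r_0\in(0,\frac12]$ such that this number is at least $K\bar\pi_s\bar\pi_t/2$ whenever $\|R\|\le r_0$.

Let $\varphi_r$ be the joint density of two jointly Gaussian $\mathrm N(0,\tau^2I_D)$ vectors with cross-covariance $\tau^2r$. Define
$$\Phi_r(b,b')=\int\frac{\prod_{i=1}^n\varphi_r\big(z_i-\mu_i(b),\,z_i-\mu_i(b')\big)}{f_S(z)}\,dz.$$
We claim that
$$\mathbb P_W[b\text{ satisfies (T2) but not (T3)}]\le e^{p^{0.6}}\,\mathbb P\big[f_S(\mu(b)+\tau N)>e^{-\gamma-p^{0.6}}\big], \tag{10}$$
and that, if $\|R\|\le r_0$,
$$\mathbb P_W[b,b'\text{ are }G\text{-typical and have equal outcomes}]\le e^{p^{0.6}-\gamma}\Delta^n\Phi_R(b,b'). \tag{11}$$

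To prove these bounds, let $T_i=\sum_{j\in S}X_{ij}$. The linear map from $(Y^{(i)}_t)_{t\in G}$ to $(T_i,Z_i)$ has Jacobian $\Delta$, by the orthonormality above. Every $W_{ij}$ has variance $\tau^2$. Hence $Z_i(b)$ and $Z_i(b')$ have covariance $\tau^2I$ and cross-covariance $\tau^2R$, and both are uncorrelated with $T_i$.

Let $\psi_i$ be the Gaussian density with the mean and variance of $T_i$, and let $\varphi$ be the $\mathrm N(0,\tau^2I_D)$ density. By Lemma 7, a count vector allowed by (T2), with image $(T_i,z_i)$, has probability
$$\big(1+O(p^{-1/2}\log^3p)\big)\,\Delta\,\psi_i(T_i)\,\varphi(z_i-\mu_i(b)).$$

For the pair $(b,b')$, the two count vectors have the same sum, so we discard one coordinate of the second. The resulting vector lies in $\mathbb Z^{2D+1}$. Its summands generate this lattice, and each type of summand occurs $\Omega(p)$ times by the choice of $r_0$. The map to $(T_i,Z_i(b),Z_i(b'))$ has Jacobian $\Delta^2$. So a common count vector allowed by (T2) for both labelings has probability
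$$\big(1+O(p^{-1/2}\log^3p)\big)\,\Delta^2\,\psi_i(T_i)\,\varphi_R\big(z_i-\mu_i(b),\,z_i-\mu_i(b')\big).$$
Over the $n$ independent rows, the relative errors multiply to $e^{o(p^{0.6})}$.

Next, replace each allowed count matrix by the unit cube around it. On this cube, the logarithm of the product of the Gaussian factors varies by $O(n\log p/\sqrt p)$. Also $\max|\mu|=O(\sqrt p)$, where the maximum is over all labelings, so
$$|\nabla\log f_S(z)|\le\tau^{-2}\big(|z|+\max|\mu|\big)=O(\sqrt p\log p).$$
The cube has diameter $O(\sqrt{n/p})$ in the coordinates $z$. Both variations are therefore $o(p^{0.6})$.

Replacing the sum over count matrices by an integral now proves (10). For (11), first bound the indicator of (T3) by $e^{-\gamma}/f_S(z)$. The change of variables contributes $\Delta^{-n}$, and each $\psi_i$ integrates to one.

**Step 3: The true labeling is typical.** Given $S$, sampling without replacement gives $\mathbb E|V_{\mathcal C}(\beta)|^2\le D|\mathcal C\cap S|$. There are $2n$ cells, so the first condition in (T1) fails with probability at most $2D/L$.

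In the Gaussian model, the $\iota_l$ are independent and bounded. By Lemma 6 and Hoeffding's inequality, the second condition in (T1) fails with probability $e^{-\Omega(n)}$, and the same then holds for $\beta$. Hoeffding's inequality also shows that (T2) fails with probability $o(1)$.

For (T3), consider the variables $U_l=-\log f_l(z_l)-\frac D2\log(2\pi\tau^2)$ in the Gaussian model. They are independent and non-negative. Jensen's inequality gives $U_l\le C_\tau(1+|z_l|^2)$, so $\mathbb EU_l^2=O(1)$. Independent non-negative variables satisfy
$$\mathbb P\Big[\sum_l(U_l-\mathbb EU_l)\le-x\Big]\le\exp\Big(-\frac{x^2}{2\sum_l\mathbb EU_l^2}\Big),$$
as follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$. By Lemma 6, we may take $x=\tau^2n/(2B)$ to obtain
$$\mathbb P\big[f_S(\mu(\tilde\beta)+\tau N)>e^{-\gamma-p^{0.6}}\big]\le e^{-\Omega(p/\log^3p)}.$$
This outweighs both the factor $e^{p^{0.6}}$ in (10) and the polynomial cost of fixing the class sizes.

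Summing over $G$, we find that $\beta$ is typical for every $G$ with probability at least $1-\delta/2-o(1)$.

**Step 4: Rivals with large overlap.** Fix $G$, and let $\beta'$ be uniform among the $M_G$ labelings in $\mathcal B$ that agree with $\beta$ outside $S$. Given $\beta$, the overlap $R$ has mean zero, and a transposition changes its entries by $O(1/p)$. By (6), at most $M_Ge^{-\Omega(p)}$ of these labelings have $\|R\|>r_0$.

By Lemma 4(b), each $G$-rival survives the $n$ tests with probability at most $p^{-nD(1/2-o(1))}\le e^{o(p)}/M_G$. The expected number of surviving rivals with $\|R\|>r_0$ is therefore $o(1)$.

**Step 5: Averaging the Gaussian integral.** Fix $S$ with $\sum_l\iota_l\le2D\tau^2n$, and fix a matrix $r$ with $\|r\|\le r_0$. First suppose that $b$ and $b'$ have independent i.i.d. labels on $S$ with law $\bar\pi$. The Gaussian product in $\Phi_r$ is invariant under the rotation $A^{\mathsf T}/\sqrt n$, so
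$$\mathbb E\Phi_r(b,b')=\prod_l\int\frac{\mathbb E\,\varphi_r(z-u_l(b),\,z-u_l(b'))}{f_l(z)}\,dz.$$

Let $r=O_1\,{\rm diag}(\rho)\,O_2^{\mathsf T}$ be a singular value decomposition, and let ${\rm He}_\nu$, for $\nu\in\mathbb Z_{\ge0}^D$, be the orthonormal Hermite polynomials. Mehler's formula states that
$$\varphi_r(x,x')=\varphi(x)\varphi(x')\sum_\nu\rho^\nu\,{\rm He}_\nu(O_1^{\mathsf T}x/\tau)\,{\rm He}_\nu(O_2^{\mathsf T}x'/\tau).$$
The $l$-th factor therefore equals
$$\sum_\nu\rho^\nu\,\mathbb E\Big[\mathbb E[{\rm He}_\nu(O_1^{\mathsf T}N_l)\mid z_l]\ \mathbb E[{\rm He}_\nu(O_2^{\mathsf T}N_l)\mid z_l]\Big].$$
By Cauchy–Schwarz, each outer expectation is at most one in absolute value. This remains true with absolute values on the polynomials, which justifies the interchange of sum and integral.

The term of degree zero is $1$. The terms of degree one sum to at most $\|r\|\iota_l$, again by Cauchy–Schwarz. Since $\|r\|\le\frac12$, the other terms sum to at most $C\|r\|^2$. Returning to fixed class sizes, we obtain
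$$\mathbb E[\Phi_r(\beta,\beta')\mid S]\le(p+1)^{2d}\exp\big(2D\tau^2n\|r\|+Cn\|r\|^2\big). \tag{12}$$

**Step 6: Rivals with small overlap.** Condition on $\beta$ and on the histogram of $\beta'$ in each cell. This information determines whether both labelings satisfy (T1). It also determines $\Phi_r(\beta,\beta')$ for each fixed $r$.

Under this conditioning, $\beta'$ is uniformly permuted within the cells, and $R$ has mean
$$\frac1K\sum_{\mathcal C}\frac{V_{\mathcal C}(\beta)V_{\mathcal C}(\beta')^{\mathsf T}}{|\mathcal C\cap S|}.$$
If both labelings satisfy (T1), then Cauchy–Schwarz bounds the norm of this mean by $Ln/K$. By (6), the conditional probability that $R=r$ is then at most
$$C\exp\big(-cp(\|r\|-Ln/K)_+^2\big). \tag{13}$$
The constants in (12) and (13) do not depend on $\tau$ or $\kappa$. Since $n=o(p)$, completing the square gives
$$\max_{y\ge0}\Big\{2D\tau^2ny+Cny^2-cp(y-Ln/K)_+^2\Big\}\le(C_1\tau^2+o(1))\frac{n^2}p,$$
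where $C_1$ depends only on $\delta$ and the proportions.

There are at most $(p+1)^{d^2}$ possible overlaps. Combine (9) with (11)–(13), and sum over these overlaps. On the event that $\beta$ is $G$-typical, the expected number of surviving $G$-typical rivals with $\|R\|\le r_0$ is at most
$$\exp\Big(\log M_G-I_G(n)+\big((C_1+1)\tau^2+o(1)\big)\frac{n^2}p\Big).$$
By (5), the monotonicity of $I_G$, and $n\sim Fp/\log p$, this is at most
$$\exp\Big(-\Big(\frac\kappa2-(C_1+1)F^2\tau^2-o(1)\Big)\frac p{\log^2p}\Big).$$

Thus $P_{\rm e}\le\delta/2+o(1)$ whenever $\kappa>2(C_1+1)F^2\tau^2$. Any $\kappa>0$ is allowed if $\tau$ is small enough, which proves the upper bound in (i). Taking $\tau=1$ and $\kappa$ large gives $n^{\rm B}_\delta\le\hat n+O(p/\log^3p)$. Together with Appendix C, this proves Theorem 2. ∎

## E Proofs of the Gaussian approximations

### E.1 Proof of Lemma 6

**Step 1: The variances.** Given $S$, the covariance of $z_l$ is $\sigma_l^2I$, where
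$$\sigma_l^2=1+\lambda^2x_l\in[\tau^2,C],\qquad x_l=\frac{|J_l\cap S|}{\alpha B}-1.$$
Here $|J_l\cap S|$ is ${\rm Binomial}(|J_l|,\alpha)$ and $|J_l|=B+O(1)$. Hence
$$\sum_l\mathbb Ex_l=0,\qquad\mathbb Ex_l^2=\frac{1-\alpha}{\alpha B}+O(B^{-2}),\qquad\mathbb E|x_l|^3=O(B^{-3/2}).$$
Taylor expansion, with $\lambda\le1$, gives
$$\sum_l\mathbb E\log\sigma_l^2\ge-\frac{(1-\alpha)n}{2\alpha B}-o(n/B).$$

Let $\bar f_l$ be the $\mathrm N(0,\sigma_l^2I)$ density. The entropy of $f_l$ is $\frac D2\log(2\pi e\sigma_l^2)-D_{\rm KL}(f_l\|\bar f_l)$. It suffices to show that this divergence has mean $o(1/B)$, uniformly in $l$.

The divergence is always $O(1)$, because the entropy of $f_l$ is at least that of $\tau N_l$. Except with probability $e^{-\Omega(B^{0.2})}$, the numbers of points of $S$ in the two cells of $J_l$ differ by at most $B^{0.6}$. Fix such an $S$.

**Step 2: A pointwise comparison.** Pair points of $S$ from opposite cells. This writes $u_l$ as a sum of independent centered terms of size $O(B^{-1/2})$. There are $O(B)$ paired terms, which are symmetric, and at most $B^{0.6}$ unpaired terms. Replace these terms one at a time by Gaussians with the same covariances. The moments agree through order three for a paired term, and through order two for an unpaired term.

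For all $x$ and all $|y|\le B^{-0.49}$, each derivative of $\varphi$ of order at most four satisfies
$$|\partial\varphi(x+y)|\le C(\log B)^4\varphi(x)+B^{-20},$$
and also $\varphi(x)\le2\varphi(x+y)+B^{-20}$. Both bounds follow by treating $|x|\le\log B$ and $|x|>\log B$ separately. Gaussian replacements larger than $B^{-0.49}$ contribute less than any power of $1/B$.

Let $f$ be the density, before a given replacement, of the current sum plus $\tau N_l$. By Taylor's theorem, replacing a paired term changes $f(z)$ by at most $C(\log B)^4B^{-2}f(z)+B^{-10}$. For an unpaired term, the same holds with $B^{-3/2}$ in place of $B^{-2}$. Accumulating these errors gives, for large $B$,
$$|f_l-\bar f_l|\le B^{-0.8}\bar f_l+B^{-8}. \tag{14}$$

**Step 3: The divergence.** Write the divergence as the integral of $f_l\log(f_l/\bar f_l)-f_l+\bar f_l$.

Where $\bar f_l\ge B^{-6}$, bound the integrand by $(f_l-\bar f_l)^2/\bar f_l$. By (14), this region contributes $O(B^{-1.6})$.

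Elsewhere, both densities are $O(B^{-6})$. Since $f_l$ is bounded, the integrand is at most $C(1+|z|^2)f_l+\bar f_l$. The part with $|z|\le\log B$ contributes $B^{-6+o(1)}$. Both densities have uniformly sub-Gaussian tails by Hoeffding's inequality, so the rest contributes less than any power of $1/B$.

Hence $D_{\rm KL}(f_l\|\bar f_l)=O(B^{-1.6})$, which proves the entropy bound.

**Step 4: The limit of $\iota_l$.** Along any sequence of blocks and sets $S$ with $x_l\to0$, the central limit theorem gives $u_l\Rightarrow\mathrm N(0,\lambda^2I)$. The three functions
$$m_0(z)=\mathbb E\varphi(z-u_l),\quad m_1(z)=\mathbb E\Big[\tfrac{z-u_l}\tau\varphi(z-u_l)\Big],\quad m_2(z)=\mathbb E\Big[\big|\tfrac{z-u_l}\tau\big|^2\varphi(z-u_l)\Big]$$
therefore converge pointwise to their Gaussian counterparts.

We have $\iota_l=\int|m_1|^2/m_0$ and $|m_1|^2/m_0\le m_2$. The integral of $m_2$ is $D$, both along the sequence and in the limit. By generalized dominated convergence, $\iota_l$ tends to its Gaussian value. That value is $D\tau^2$, since in the limit $z\sim\mathrm N(0,I)$ and $\mathbb E[N\mid z]=\tau z$. Finally, $x_l\to0$ in probability uniformly in $l$, and $0\le\iota_l\le D$, so the means converge as well. ∎

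### E.2 Proof of Lemma 7

Let $\Sigma_\theta$ be the covariance of $\Xi$ under exponential tilting by $e^{\langle\theta,\Xi\rangle}$. For bounded $\theta$, its eigenvalues are $\Theta(K)$, and the cumulant generating function has third derivatives $O(K)$. Put $x=y-\mathbb E\Xi$. There is then a tilt with mean $y$ and $|\theta|=O(K^{-1/2}\log K)$, and
$$\mathbb P[\Xi=y]=\exp\big(-\tfrac12x^{\mathsf T}\Sigma_0^{-1}x+O(K|\theta|^3)\big)\,\mathbb P_\theta[\Xi=y].$$

Under this tilt, the bits remain independent, with means bounded away from $0$ and $1$. Since $\mathcal V$ generates $\mathbb Z^m$, the tilted characteristic function of $\Xi-y$ has modulus at most
$$\exp\Big(-c'K\sum_{v\in\mathcal V}(1-\cos\langle\omega,v\rangle)\Big)\le e^{-c''K|\omega|^2},\qquad\omega\in[-\pi,\pi]^m.$$
Near zero, it equals $\exp(-\frac12\omega^{\mathsf T}\Sigma_\theta\omega+O(K|\omega|^3))$. Fourier inversion now gives
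$$\mathbb P_\theta[\Xi=y]=\big(1+O(K^{-1/2})\big)\det(2\pi\Sigma_\theta)^{-1/2}.$$
Substituting $\Sigma_\theta=\Sigma_0+O(K|\theta|)$ completes the proof. ∎
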